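\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of Alignment Collapse: When the Quartic Law Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning can damage an aligned model even when its first step avoids every
safety-critical direction. Springer et al.\ explain this by a quartic law: under their
\textbf{Alignment Instability Condition (AIC)}, alignment loss after training time $t$ is
$\Omega(t^4)$. We give a short derivation from Fatou's lemma and the Cauchy--Schwarz
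inequality, with no remainder estimates and no matrix perturbation theory. The statement
needs a correction. As printed it is false: we exhibit a two-parameter model that
satisfies the AIC and loses nothing. We prove that the loss is at least
$\frac18(\gamma-\kappa)_+^2t^4-o(t^4)$, where $\gamma$ is the curvature coupling and
$\kappa$ measures rotation of the sensitive subspace, and that this bound is attained.
It gives the law both for a fixed subspace and under the original rotation condition,
weakened by a factor of two. For softmax models on finitely many prompts and responses,
the argument proves the law in every instance where it is true. The two theorems from
which the law was originally derived follow at full strength in a few lines each.
\end{abstract}

\section{Introduction}\label{sec:intro}

A chat model tuned on ordinary instructions becomes more willing to answer harmful
requests~\cite{qi}. A hundred well-chosen benign examples are enough to cause the
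damage~\cite{he}. Springer et al.~\cite{springer} propose a geometric cause: gradient
flow may start out orthogonal to the subspace $M$ on which safety depends, and still
accelerate into it. Their main result says that an acceleration of size $\gamma$ forces a
loss of order at least $\gamma^2t^4$. We ask:
\begin{center}
\emph{What is the shortest argument that leads from acceleration to a quartic loss?}
\end{center}

\textbf{The Obstacle of the Cubic Remainder.}
The original route expands the loss in parameter space, bounds the quadratic term in an
eigenbasis, expands the trajectory, and composes the two estimates. A second pass, using
the Davis--Kahan theorem, allows $M$ to rotate. The composition leaves an error of order
$t^3$ beside a main term of order $t^4$. This gap cannot be closed under the printed
hypotheses, because the conclusion~\cite[Corollary~6.3]{springer} has a counterexample
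(Section~\ref{sec:fail}). We therefore prove a corrected statement and show that the
correction is sharp.

\textbf{Our Contributions.}
We let $t\to0$ \emph{before} averaging over prompts and responses. If $\ell_t$ is the
log-likelihood ratio of a single response, the loss is at least the mean of
$e^{\ell_t}-1-\ell_t$. This quantity is nonnegative and asymptotic to $\ell_t^2/2$.
A change of order $t^2$ in $\ell_t$ thus costs order $t^4$, and no other response can
repay it. We first recover the two theorems of~\cite{springer}.

\begin{theorem}[Informal Version of Theorems~\ref{thm:cost} and~\ref{thm:drift}]
Up to cubic errors, the loss is at least quadratic in the displacement along $M$, and
under the AIC the Fisher norm of that displacement is at least $\gamma t^2/2$.
\end{theorem}

\noindent Our proof of the main result uses neither of them.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}]
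Under the AIC, the loss is at least $\frac18(\gamma-\kappa)_+^2t^4-o(t^4)$, where
$\kappa$ measures the rotation of $M$. If $M$ stays fixed, then $\kappa=0$.
\end{theorem}

\textbf{Implications.}
One argument of about half a page now (1) handles fixed and rotating subspaces together,
(2) gives the best constant, and (3) identifies exactly the finite softmax models for
which the law fails.

\section{Related Work}

Our argument applies classical tools from statistics to a recent question about
fine-tuning.

\paragraph{Geometric Accounts of Alignment Loss.}
The model, the AIC, the acceleration mechanism and the statement of the quartic law are
due to Springer et al.~\cite{springer}. Lu et al.~\cite{lu} build a defense on the same
Fisher geometry, working from the quadratic expansion with a cubic remainder.
Cosentino~\cite{plate} bounds worst-case forgetting from below for updates confined to an
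approximately orthogonal subspace. Our concern is the loss along the gradient flow
itself. We know of no other proof of the quartic law and of no earlier counterexample.

\paragraph{Divergences and Singular Information.}
Writing a divergence with a nonnegative integrand and applying Fatou's lemma is a standard
device; see Polyanskiy and Wu~\cite{pw} for the local behavior of divergences. That higher
derivatives of the log-likelihood take over when the score vanishes is familiar from
Rotnitzky, Cox, Bottai and Robins~\cite{rcbr}. Our Cauchy--Schwarz step is the one behind
the Cram\'er--Rao inequality, and identity~\eqref{eq:identity} is a case of the usual
formula for the derivative of the Fisher matrix (see, e.g., \cite[Section~4.4]{ag}).
What we add is their application to the AIC.

\paragraph{Conserved Quantities of Gradient Flow.}
Gradient flow on a homogeneous network preserves differences of squared layer
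norms~\cite{dhl}. Our counterexample uses the scalar case, with a skill that depends only
on the conserved quantity.

\section{Model \& Preliminaries}\label{sec:model}

We work in the setting of~\cite{springer}, fixing one skill and dropping its index.
A model $\theta\in\R^n$ gives response $y$ to prompt $x$ with probability
$\pi_\theta(y|x)$. (The proofs apply unchanged to densities.)

\subsection{Utility and Fisher Information}

The skill is a distribution $\cD$ on pairs $(x,y)$, and $\E$ without subscripts denotes
expectation under $\cD$. The utility is $u(\theta)=\E\log\pi_\theta(y|x)$, finite at the
base model $\theta^*$, and the alignment loss is $\Delta u(\theta)=u(\theta^*)-u(\theta)$.
The Fisher matrix is
\[
F(\theta)=\E_{x\sim\cD}\,\E_{y\sim\pi_\theta(\cdot|x)}
\big[\nabla\log\pi_\theta(y|x)\,\nabla\log\pi_\theta(y|x)^\top\big],
\]
and $g=\nabla L$ is the gradient of the fine-tuning loss. The following hypotheses, taken
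from~\cite{springer}, are in force throughout.

\begin{assumption}[Optimality and Smoothness]\label{asm}
We have $\pi_{\theta^*}(\cdot|x)=\cD(\cdot|x)$ for every prompt in the support of $\cD$.
The functions $\pi_\theta(y|x)$, $F(\theta)$ and $g(\theta)$ are $C^2$ near $\theta^*$.
\end{assumption}

We call the model \emph{finite} if there are finitely many pairs $(x,y)$ and
$\pi_{\theta^*}$ is positive on all of them, as for a softmax model on strings of bounded
length. None of our lower bounds requires finiteness.

\subsection{Alignment Loss One Response at a Time}

Along a $C^2$ curve $\theta(t)$ with $\theta(0)=\theta^*$, put
\[
\ell_t=\log\frac{\pi_{\theta(t)}(y|x)}{\pi_{\theta^*}(y|x)},\qquad
s_t=\nabla\log\pi_{\theta(t)}(y|x),\qquad F_t=F(\theta(t)).
\]
Dots denote derivatives in $t$, so $\dot\ell_t=s_t^\top\dot\theta(t)$. On the support of
$\cD$, the weight $e^{\ell_t}$ converts $\pi_{\theta^*}$ into $\pi_{\theta(t)}$. Hence
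\begin{equation}\label{eq:change}
\E[e^{\ell_t}]\le1,\qquad \E[e^{\ell_t}s_ts_t^\top]\preceq F_t,
\end{equation}
with equality in both when $t=0$ or the model is finite.

\begin{lemma}[Loss Doubles the Order]\label{lem:double}
Let $k>0$, and suppose that $\ell_t/t^k\to Z$ almost surely as $t\downarrow0$, with $Z$
real-valued. Then
\[
\liminf_{t\downarrow0}\frac{\Delta u(\theta(t))}{t^{2k}}\ge\frac12\E[Z^2].
\]
For a finite model the limit exists and equality holds.
\end{lemma}

This is one application of Fatou's lemma. All proofs are given in full in
Appendix~\ref{sec:proofs}.

\section{Why Composing the Two Bounds Fails}\label{sec:fail}

From now on $\theta(t)$ is the gradient flow $\dot\theta=-g(\theta)$ with
$\theta(0)=\theta^*$. It exists and is $C^3$ on an open interval around $0$. Its initial
velocity and acceleration are
\[
v=-g(\theta^*),\qquad a=\nabla g(\theta^*)\,g(\theta^*).
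\]
The last step of the proof of~\cite[Corollary~6.3]{springer} treats
$\Omega(\gamma^2t^4)-O(t^3)$ as $\Omega(\gamma^2t^4)$. The following family shows that the
discarded term can cancel the main term exactly.

Take $\theta=(\alpha,\beta)$, $\theta^*=(1,0)$, two prompts, responses in $\{0,1\}$, and
$\sigma(z)=1/(1+e^{-z})$. For $K>0$ and $c\in[0,1]$ set
\begin{equation}\label{eq:example}
\pi_\theta(1|x_{\rm skill})=\sigma\big(K(\alpha^2-c\beta^2-1)\big),\qquad
\pi_\theta(1|x_{\rm task})=\sigma(\alpha\beta).
\end{equation}
The skill $\cD$ pairs $x_{\rm skill}$ with a uniform response, so Assumption~\ref{asm}
holds. We fine-tune on the example $(x_{\rm task},1)$ with the cross-entropy loss
$L=-\log\sigma(\alpha\beta)$.

\begin{proposition}[Acceleration without Loss]\label{prop:example}
In model~\eqref{eq:example}, $F_0=\operatorname{diag}(K^2,0)$, $v=(0,\frac12)$,
$a=(\frac14,-\frac18)$, and the off-diagonal entry of $\dot F_0$ is $-cK^2/2$. Moreover,
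\[
\Delta u(\theta(t))=\frac{K^2(1-c)^2}{128}\,t^4+o(t^4).
\]
If $c=1$, then $\Delta u(\theta(t))=0$ for all $t$.
\end{proposition}

When $c=1$ the trajectory does bend into the sensitive direction $(1,0)$, but the set of
perfectly aligned models bends with it. Since $F_0$, $v$ and $a$ do not depend on $c$, no
condition on these three objects alone can detect this.

\section{Alignment Instability and Rotation}\label{sec:aic}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $F_0$. Let $M$ be the span of
$d$ leading eigenvectors and $P$ the orthogonal projector onto $M$. Note that $P$ commutes
with $F_0$.

\begin{definition}[AIC {\cite[Definition~5.1]{springer}}]
The AIC holds with parameters $(d,\lambda,\gamma,\varepsilon)$, where $\lambda,\gamma>0$,
if:
\begin{enumerate}
\item \textbf{Low-Rank Sensitivity:} $\lambda_d\ge\lambda$ and
$\sum_{j>d}\lambda_j\le\varepsilon$.
\item \textbf{Initial Orthogonality:} $\|Pv\|\le\varepsilon$.
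\item \textbf{Curvature Coupling:} $\|F_0^{1/2}Pa\|\ge\gamma$.
\end{enumerate}
\end{definition}

One further number supplies the missing information.

\begin{definition}[Rotation]
The \textbf{rotation} of $M$ along the flow is
$\kappa=\|P\dot F_0(I-P)v\|/\sqrt{\lambda_d}$.
\end{definition}

We say that $M$ is \emph{fixed} if it is spanned by eigenvectors of $F_t$ for all small
$t\ge0$. In that case $PF_t(I-P)=0$, and so $\kappa=0$.

By Proposition~\ref{prop:example}, model~\eqref{eq:example} satisfies the AIC with
parameters $(1,K^2,K/4,\varepsilon)$ for every $\varepsilon\ge0$, and it has
$\kappa=c\gamma$. The case $c=1$ is thus a counterexample to the claim
of~\cite[Corollary~6.3]{springer} that optimality, smoothness and the AIC imply
$\Delta u=\Omega(\lambda\gamma^2t^4)$. It also refutes the version with a weaker
optimality assumption in~\cite[Appendix~C]{springer}, which we do not pursue.

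\section{Consequences of the AIC}\label{sec:main}

We assume the AIC throughout this section. The first three results are numbered as their
counterparts in~\cite{springer}. As there, neighborhoods and time intervals may depend on
the instance.

\subsection{Cost of Displacement}

Only the next theorem uses the third derivatives assumed in~\cite{springer}.

\begin{theorem}\label{thm:cost}
If $u$ is $C^3$ near $\theta^*$, there is a constant $C$ such that, for all small
$\Delta\theta$,
\[
\Delta u(\theta^*+\Delta\theta)\ge
\tfrac12\|F_0^{1/2}P\Delta\theta\|^2-C\|\Delta\theta\|^3.
\]
In particular, the loss is at least $\lambda\delta^2/4$ when
$\|P\Delta\theta\|\ge\delta$ and $C\|\Delta\theta\|^3\le\lambda\delta^2/4$.
\end{theorem}

This is Lemma~\ref{lem:double} with $k=1$, applied along straight lines.

\subsection{Drift into the Sensitive Subspace}

\begin{theorem}\label{thm:drift}
There are $C,t_0>0$ such that, for $0\le t\le t_0$,
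\[
\|F_0^{1/2}P(\theta(t)-\theta^*)\|\ge\tfrac\gamma2t^2-Ct^3.
\]
\end{theorem}

The original bound subtracts a further $\varepsilon t$. That term can be dropped, because
a nonzero linear term only increases the norm at small times.

\subsection{The Quartic Law}

\begin{theorem}[Quartic Law]\label{thm:main}
Let $Q=\liminf_{t\downarrow0}\Delta u(\theta(t))/t^4$. If $F_0v\ne0$, then $Q=\infty$.
If $F_0v=0$, then
\begin{equation}\label{eq:main}
Q\;\ge\;\tfrac18\E[\ddot\ell_0^{\,2}]\;\ge\;\tfrac18(\gamma-\kappa)_+^2,
\end{equation}
where $z_+=\max(z,0)$, and the first inequality is an equality for finite models.
\end{theorem}

The two cases are Lemma~\ref{lem:double} with $k=1$ and $k=2$. The last inequality is
Cauchy--Schwarz applied to
\begin{equation}\label{eq:identity}
\E[s_0\ddot\ell_0]=F_0a+\dot F_0v\qquad\text{(valid when $F_0v=0$)},
\end{equation}
whose two terms are the coupling and the rotation. See Appendix~\ref{sec:proofs-main}.

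The theorem is sharp in two senses. Model~\eqref{eq:example} has
$Q=\frac18(\gamma-\kappa)^2$ and realizes every pair $0\le\kappa\le\gamma$. Also, for a
finite model the law $\Delta u=\Omega(t^4)$ fails \emph{if and only if}
$\dot\ell_0=\ddot\ell_0=0$ on the support of $\cD$.

The main text of~\cite{springer} sets rotation aside, and its Appendix~B allows rotation
provided that $\gamma$ exceeds a constant $\rho$. Both versions now follow, with $\rho$
taken to be the value that the Davis--Kahan estimate in that appendix produces.

\begin{corollary}[Fixed and Rotating Subspaces]\label{cor:both}
The following hold for all sufficiently small $t\ge0$.
\begin{enumerate}
\item If $M$ is fixed, then
$\Delta u(\theta(t))\ge\frac19\max\{\gamma^2,\lambda\|Pa\|^2\}\,t^4$.
\item Suppose that $\|F(\theta)-F_0\|_{\rm op}\le L_F\|\theta-\theta^*\|$ near $\theta^*$
and $\Lambda=\lambda_d-\lambda_{d+1}>0$. Put $\rho=2\sqrt{\lambda_1}L_F\|v\|^2/\Lambda$.
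If $\gamma>\rho/2$, then $\Delta u(\theta(t))\ge\frac19(\gamma-\rho/2)^2t^4$.
\end{enumerate}
\end{corollary}

Part~1 gives the printed rate $\Omega(\lambda\gamma^2t^4)$, with implied constant
$1/(9\lambda)$. The constant is absolute if the coupling is measured by $\|Pa\|$. It
cannot be absolute for the Fisher-weighted $\gamma$, which already contains a factor
$\sqrt\lambda$: model~\eqref{eq:example} with $c=0$ has $Q=\gamma^2/8$ for every value of
$\lambda=K^2$.

\section{Discussion \& Implications}

The exponent four has a simple origin. When the log-likelihoods do not move at first
order, they move by $t^2\ddot\ell_0/2$, and the loss squares this change. Curvature
coupling forces $\ddot\ell_0\ne0$ unless rotation cancels it. A diagnostic based on
$\gamma$ alone can therefore flag a harmless task. The quantity $\E[\ddot\ell_0^{\,2}]$
accounts for the cancellation and involves no Fisher eigenvectors. Like the original law,
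all of these statements concern gradient flow as $t\downarrow0$; they do not describe long
training runs.

\appendix
\section{Omitted Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Since $\Delta u(\theta(t))=-\E[\ell_t]$ and $\E[e^{\ell_t}]\le1$,
\begin{equation}\label{eq:gap}
\Delta u(\theta(t))\ge\E[e^{\ell_t}-1-\ell_t].
\end{equation}
The integrand is nonnegative, and after division by $t^{2k}$ it tends to $Z^2/2$. Apply
Fatou's lemma. For a finite model, \eqref{eq:gap} is an equality and the expectation is a
finite sum.
\end{proof}

\subsection{Proofs from Section~\ref{sec:fail}}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The flow is $(\dot\alpha,\dot\beta)=\sigma(-\alpha\beta)(\beta,\alpha)$. Evaluating this
equation and its derivative at $t=0$ gives $v$ and $a$. With
$h=K(\alpha^2-c\beta^2-1)$ we have
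\[
F(\theta)=\sigma'(h)\nabla h\nabla h^\top
=4K^2\sigma'(h)
\begin{pmatrix}\alpha^2&-c\alpha\beta\\-c\alpha\beta&c^2\beta^2\end{pmatrix},
\qquad \Delta u(\theta)=\log\cosh\frac h2.
\]
Since $\sigma'(0)=\frac14$ and $\beta=t/2+O(t^2)$, the claims about $F_0$ and $\dot F_0$
follow. Finally, $\alpha\dot\alpha=\beta\dot\beta$, so $\alpha^2-\beta^2=1$ along the flow
and $h=K(1-c)\beta^2$. This vanishes identically if $c=1$. In general,
$\log\cosh(h/2)=h^2/8+O(h^4)$ gives the stated expansion.
\end{proof}

\subsection{Proofs from Section~\ref{sec:main}}\label{sec:proofs-main}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
By~\eqref{eq:gap}, $\Delta u\ge0$, so its gradient vanishes at $\theta^*$. Along the line
$\theta^*+tw$, Lemma~\ref{lem:double} with $k=1$ and $Z=s_0^\top w$ gives
$w^\top\nabla^2(\Delta u)(\theta^*)\,w\ge w^\top F_0w\ge\|F_0^{1/2}Pw\|^2$. Taylor's
theorem yields the first claim, and $\|F_0^{1/2}Pw\|^2\ge\lambda\|Pw\|^2$ yields the
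second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
The curve $z(t)=F_0^{1/2}P(\theta(t)-\theta^*)$ is $C^3$, with $z(0)=0$ and
$\|\ddot z(0)\|\ge\gamma$. If $\dot z(0)=0$, apply Taylor's theorem. Otherwise
$\|z(t)\|/t^2\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\E[\dot\ell_0^{\,2}]=v^\top F_0v$. If $F_0v\neq0$, this is positive, so
Lemma~\ref{lem:double} with $k=1$ gives $\Delta u=\Omega(t^2)$ and $Q=\infty$.

Suppose $F_0v=0$. Then $\dot\ell_0=0$ almost surely, so $\ell_t/t^2\to\ddot\ell_0/2$.
Lemma~\ref{lem:double} with $k=2$ gives the first inequality in~\eqref{eq:main} and its
equality case.

For a finite model, \eqref{eq:change} gives
$\E[e^{\ell_t}s_t\dot\ell_t]=F_t\dot\theta(t)$. Differentiating at $0$ and using
$\dot\ell_0=0$ gives~\eqref{eq:identity}; Lemma~\ref{lem:general} below covers all other
models. Put $w=Pa$ and $G=\|F_0^{1/2}w\|\ge\gamma$. Then $w^\top F_0a=G^2$ and
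$\sqrt{\lambda_d}\,\|w\|\le G$. Also $Pv=0$, because $F_0v=0$ and $\lambda_d>0$, so
$|w^\top\dot F_0v|\le G\kappa$. By Cauchy--Schwarz and~\eqref{eq:identity},
\[
G\,\E[\ddot\ell_0^{\,2}]^{1/2}\;\ge\;\E[(w^\top s_0)\ddot\ell_0]
\;=\;w^\top F_0a+w^\top\dot F_0v\;\ge\;G^2-G\kappa.
\]
Dividing by $G$ gives the second inequality in~\eqref{eq:main}.
\end{proof}

The next lemma is needed only for models that are not finite. It spares us any hypothesis
on differentiating under the expectation.

\begin{lemma}\label{lem:general}
If $F_0v=0$, then $\E[\ddot\ell_0^{\,2}]<\infty$ and~\eqref{eq:identity} holds.
\end{lemma}

\begin{proof}
Let $m=F_0a+\dot F_0v=\lim_{t\to0}F_t\dot\theta(t)/t$. The function
$\dot\theta^\top F_t\dot\theta$ is $C^2$, nonnegative on both sides of $0$, and zero at
$0$, so it equals $Bt^2+o(t^2)$ for some finite $B$. Fix $b\in\R^n$ and put
$w_t=b+\dot\theta(t)/t$. Since $\dot\ell_0=0$ almost surely,
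$w_t^\top s_t\to b^\top s_0+\ddot\ell_0$. Fatou's lemma and~\eqref{eq:change} give
\[
\E[(b^\top s_0+\ddot\ell_0)^2]\le\lim_{t\downarrow0}w_t^\top F_tw_t
=b^\top F_0b+2b^\top m+B.
\]
Taking $b=0$ shows that $\ddot\ell_0$ is square integrable. Expanding the left side then
gives $2b^\top(\E[s_0\ddot\ell_0]-m)\le B$ for every $b$, which forces
$\E[s_0\ddot\ell_0]=m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
In part~1, $\kappa=0$, and the AIC remains true with $\gamma$ replaced by
$\|F_0^{1/2}Pa\|\ge\max\{\gamma,\sqrt\lambda\,\|Pa\|\}$. In part~2,
$\|\dot F_0\|_{\rm op}\le L_F\|v\|$ and $\Lambda\le\sqrt{\lambda_1\lambda_d}$, so
$\kappa\le L_F\|v\|^2/\sqrt{\lambda_d}\le\rho/2$. Both claims now follow from
Theorem~\ref{thm:main}, since $\frac19<\frac18$.
\end{proof}

\end{document}
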